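# Exact Minimax Rates for Particle Laws of Distribution-Valued Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the conditional law of a distribution-valued outcome can be learned in energy divergence. The setting is that of Wasserstein Causal Forests (Souto, 2026), with $n$ units, $d$ covariates, $K$ quantile levels, $M$ equally weighted particles, and smoothing level $\varepsilon\in[0,1]$. For conditional laws that are Lipschitz in Wasserstein distance and have bounded first moments, the minimax risk has exact order
$$
n^{-2/(d+2)}\max(\varepsilon,n^{-1/d})^{-(d-2)_+/(d+2)}+M^{-1}.
$$
The constants do not depend on $K$, $\varepsilon$, or the covariate distribution. Without smoothing, the first term is $n^{-2/3}$ for $d=1$ and $n^{-1/d}$ for $d\ge2$. The earlier guarantee was $(\log n/n)^{1/(d+3)}$, and it required fixed $K$, compact support, and near-global minimization of a nonconvex objective. A greedy polynomial-time rule attains the new rate for every $d\ne2$. For $d=2$ the rule loses at most a squared logarithm, which a second estimator removes.

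## 1 Introduction

When each unit contributes a whole distribution, a treatment acts on a law over distributions. Souto (2026) estimates this law in each treatment arm by a cloud of quantile vectors fitted with a smoothed energy score. Theorem A.2 of that paper bounds the error by a uniform deviation, an approximation error, and an optimization error. For compactly supported laws that are Lipschitz in Wasserstein distance, its Corollary A.2a obtains the rate $(\log n/n)^{1/(d+3)}$. The optimization error is assumed to be small, the constant grows with the quantile grid, and no lower bound is given.

A single covariate neighborhood cannot serve every feature of such a law. A narrow mode that moves with the covariates is blurred by distant neighbors, yet its mass can only be measured with many of them. The estimator proposed here therefore splits the energy score into outcome scales. It fits fine scales with near neighbors and coarse scales with distant ones.

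The results are 1. the exact minimax risk, jointly in sample size, particle count, and smoothing level, with constants free of the grid, 2. a polynomial-time estimator that needs no optimization assumption, 3. a lower bound showing that ordinary local averaging is polynomially slower when $\varepsilon=0$, and 4. transport consistency without compact support.

**Related work.** Pic et al. (2023) obtain minimax rates under the scalar energy score. The closest multivariate result is that of Kunkel, Trabs and Gneiting (2026). Under density and moment conditions, they prove the regression rate $n^{-2\alpha/(2\alpha+d)}$ when the law is $\alpha$-smooth in the energy metric itself. A Wasserstein-Lipschitz law is in general only $1/2$-Hölder in that metric, so this route gives $n^{-1/(d+1)}$. The exact exponent found here is larger in every dimension. Chai, Fan and Gu (2026), Huang, Xu and Zhu (2026), and Chen, Guo and Shen (2026) analyze neural generators fitted by minimizing the energy score.

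Wasserstein regularity has been paired with Wasserstein loss by Dombry, Modeste and Pic (2023), Bénézet, Cheng and Jaimungal (2024), and Park, Moon and Kim (2026). For that loss the minimax rate is $n^{-1/(d+K)}$ when $K\ge3$, so it deteriorates as the grid is refined.

The exponent $1/d$, the weakness of linear smoothers, and the special role of $d=2$ have counterparts in total variation denoising (Sadhanala, Wang and Tibshirani, 2016; Hütter and Rigollet, 2016). The treatment of $d=2$ below uses soft thresholding (Donoho and Johnstone, 1994) and the Haar coefficient estimate of Cohen et al. (1999), with a data-driven threshold that avoids the usual logarithm. The particle step is kernel herding (Chen, Welling and Smola, 2010), analyzed in the manner of Jones (1992).

## 2 Targets and Estimator

### 2.1 Distribution-valued outcomes and the model class

The data are $n$ i.i.d. copies of $(X,A,Q)$. Here $X\in[0,1]^d$, the treatment is $A\in\{0,1\}$, and the quantile vector $Q$ lies in $\mathcal Q_K=\{q\in\mathbb R^K:q_1\le\dots\le q_K\}$. Given positive weights $w_k$ with sum one, write $|q|=(\sum_kw_kq_k^2)^{1/2}$, and let $\mathcal W_1$ be the Wasserstein distance for this norm.

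The targets are $P_a(x)=\operatorname{Law}(Q\mid A=a,X=x)$. They equal the conditional potential-outcome laws under consistency and conditional exchangeability. Fix $L,B>0$ and $0<c\le1/2$. The class $\mathcal P$ contains all data laws that satisfy, for both arms and all $x,x'\in[0,1]^d$,
$$
\mathbb P(A=a\mid X=x)\ge c,\qquad
\mathcal W_1(P_a(x),P_a(x'))\le L\|x-x'\|_2,\qquad
\int|q|\,dP_a(x)(q)\le B .
$$
The covariate law $P_X$ is arbitrary. This is the class of Souto's Corollary A.2a, with compact support relaxed to a first-moment bound.

For $s\ge0$, put $d_s(q,q')=(|q-q'|^2+s^2)^{1/2}-s$ and
$$
D_s(F,G)=2\iint d_s\,dF\,dG-\iint d_s\,dF\,dF-\iint d_s\,dG\,dG .
$$
An *$M$-particle estimator* has the form $\widehat F_a(x)=M^{-1}\sum_{m\le M}\delta_{p_{am}(x)}$ with $p_{am}(x)\in\mathcal Q_K$. Its risk is
$$
\mathcal R_\varepsilon(\widehat F)=\mathbb E\sum_{a=0}^1\int D_\varepsilon(\widehat F_a(x),P_a(x))\,dP_X(x).
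$$

### 2.2 Multiscale particle laws

Each arm is fitted from its own $N$ observations $(X_i,Q_i)$. If $N=0$, return $\delta_0$. Otherwise set
$$
r_j=2^j\max(\varepsilon,N^{-1/d}),\qquad h_j=(r_j^2/N)^{1/(d+2)},\qquad 0\le j\le J,
$$
where $J$ is the first index with $r_J\ge1$. Outcome scale $r_j$ is learned from the covariate window of radius $h_j$. Let $\widehat P_j$ be the empirical law of the $Q_i$ with $\|X_i-x\|_2\le h_j$, or $\delta_0$ if there are none.

Put $s_0=\varepsilon$, put $s_j=r_j$ for $1\le j\le J$, and let $d_{s_{J+1}}=0$. The bands $d^{(j)}=d_{s_j}-d_{s_{j+1}}$ then sum to $d_\varepsilon$. For $m=1,\dots,M$, choose
$$
p_m\in\operatorname*{arg\,min}_{q\in\{0,Q_1,\dots,Q_N\}}
\Big\{\sum_{j=0}^J\int d^{(j)}(q,q')\,d\widehat P_j(q')-\frac1m\sum_{l<m}d_\varepsilon(q,p_l)\Big\}.\tag{1}
$$
The rule does not use $L$, $B$, $c$, or $P_X$. Pairwise outcome distances cost $O(N^2K)$ operations once. Each query $x$ then costs $O(Nd+N^2\log(2N)+MN)$.

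## 3 Risk Guarantees

Define
$$
\rho_n(\varepsilon)=n^{-2/(d+2)}\max(\varepsilon,n^{-1/d})^{-(d-2)_+/(d+2)} .
$$

**Theorem 1 (exact minimax risk).** There is a constant $C=C(d,L,B,c)$ such that, for all $n,M,K\ge1$, all weights $w$, and all $\varepsilon\in[0,1]$,
$$
C^{-1}\{\rho_n(\varepsilon)+M^{-1}\}\le\inf_{\widehat F}\sup_{\mathcal P}\mathcal R_\varepsilon(\widehat F)\le C\{\rho_n(\varepsilon)+M^{-1}\},
$$
where the infimum is over $M$-particle estimators. Rule (1) satisfies the upper bound when $d\ne2$. When $d=2$, it satisfies the bound with $\rho_n(\varepsilon)$ multiplied by $\log^2\{2/\max(\varepsilon,n^{-1/2})\}$.

**Proof.** Theorem A.5 treats rule (1), and Theorem B.3 removes the logarithm for $d=2$. Propositions C.1 and C.2 give the two terms of the lower bound. $\square$

Thus a particle count of order $1/\rho_n(\varepsilon)$ is necessary and sufficient, and the grid may be refined at any speed. For fixed $\varepsilon>0$, the rate is the familiar one for Lipschitz regression. For $\varepsilon=0$ and enough particles, the comparison is as follows.

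| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Souto (2026), Corollary A.2a | $(\log n/n)^{1/4}$ | $(\log n/n)^{1/5}$ | $(\log n/n)^{1/(d+3)}$ |
| Lower bound for local averaging (Proposition C.3) | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/(d+1)}$ |
| Minimax rate (Theorem 1) | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-1/d}$ |

Corollary A.6 extends the transport conclusion of Souto's Theorem A.2 to the unbounded laws in $\mathcal P$.

## 4 Conclusion

Under Wasserstein regularity, the difficulty of learning a conditional law in energy divergence is set by the covariate dimension, the smoothing level, and the particle count. The resolution of the outcome does not enter.

The upper bounds concern the estimators constructed here, and give no guarantee for the original boosting algorithm. The logarithm-free estimator for $d=2$ is not claimed to run in polynomial time. The lower bound in $n$ already holds under compact support, whereas the lower bound in $M$ uses laws whose support grows with $M$.

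## Appendix A. Estimator Details and Upper Bounds

### A.1 Conventions and the geometry of the energy divergence

Write $Ff=\int f\,dF$, and let $\mathsf B(z,r)$ be a closed ball. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on $(d,L,B,c)$.

Fix an arm and condition on its size $N$. Its units are i.i.d., with covariate law $\Pi$ and conditional outcome law $P(x)=P_a(x)$. Overlap gives $P_X\le\Pi/c$ and $\mathbb P(N<cn/2)\le e^{-cn/8}$. Also $n^{-2/3}\le\rho_n\le1$, and $\rho_N\lesssim\rho_n$ when $N\ge cn/2$. The loss for $N=0$ is at most $2B$. It therefore suffices to prove the upper bounds for one arm, with $N\ge1$ in place of $n$ and $\Pi$ in place of $P_X$.

The following identity is also the basis of Proposition A.1 in Souto (2026):
$$
d_s(q,q')=\frac1{2\sqrt\pi}\int_0^\infty\big(1-e^{-t|q-q'|^2}\big)e^{-s^2t}\,t^{-3/2}\,dt.\tag{2}
$$
It shows that $d_s$ and $d_s-d_{s'}$, for $s<s'$, are conditionally negative definite. In particular, $D_s$ is nonincreasing in $s$. By Schoenberg (1938), each such kernel has a *feature map* $\phi$ into a Hilbert space: $\phi(0)=0$, and $\|\phi(q)-\phi(q')\|^2$ equals twice the kernel. For a feature map of $d_s$,
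$$
D_s(F,G)=\|F\phi-G\phi\|^2,\qquad \|\phi(q)-\phi(q')\|^2\le2|q-q'| .
$$

**Proposition A.1 (bias of a displaced law).** Let $\phi$ be a feature map of $d_s$. Suppose $Z\sim P$ and $\mathbb E|Q-Z|\le b$. For every measurable set $\Omega$ and every $r>0$,
$$
\big\|\mathbb E[1_\Omega(Z)\{\phi(Q)-\phi(Z)\}]\big\|^2
\le12\,b\,\min\Big\{1,\ \frac bs,\ \sup_{z\in\Omega}P(\mathsf B(z,r))+\frac br\Big\}.
$$

**Proof.** Take four points and put $\Delta=|q-z|$, $\Delta'=|q'-z'|$, and $H=s+|z-z'|+\Delta+\Delta'$. Polarization gives
$$
\langle\phi(q)-\phi(z),\phi(q')-\phi(z')\rangle=d_s(q,z')+d_s(z,q')-d_s(q,q')-d_s(z,z').
$$
This quantity is at most $12\Delta\Delta'/H$, as two cases show.

If $s+|z-z'|\le2(\Delta+\Delta')$, then $H\le6\max(\Delta,\Delta')$. The Lipschitz bound $2\min(\Delta,\Delta')$ then suffices.

Otherwise, write the quantity as a double integral of the Hessian of $v\mapsto(|v|^2+s^2)^{1/2}$ over differences of points on the two segments. On that set $|v|+s\ge H/3$. The Hessian therefore has norm at most $(|v|^2+s^2)^{-1/2}\le3\sqrt2/H$.

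Apply the bound to two independent copies of $(Z,Q)$. The ratio $\Delta'/H$ is at most each of $1$, $\Delta'/s$, and $1\{|z-z'|\le r\}+\Delta'/r$. $\square$

The third bound says that displacement does little harm where the law is diffuse.

### A.2 From a Hilbert-space estimate to particles

**Proposition A.2 (greedy particle fit).** Let $\phi$ be a feature map of $d_s$, let $u$ be a vector in its Hilbert space, and let $\mathcal D\subset\mathcal Q_K$. Choose $p_m\in\mathcal D$ successively so that $\|\sum_{l\le m}\{\phi(p_l)-u\}\|^2$ is within $1$ of its infimum over $p_m$. Put $\widehat F=M^{-1}\sum_{m\le M}\delta_{p_m}$. For all laws $P,G$ with finite first moments and with $G$ supported on the closure of $\mathcal D$,
$$
D_s(\widehat F,P)^{1/2}\le2\|u-P\phi\|+D_s(G,P)^{1/2}+\{(1+2G|q|)/M\}^{1/2}.
$$

**Proof.** Put $e_m=\sum_{l\le m}\{\phi(p_l)-u\}$, $\delta=\|G\phi-u\|$, and $v=1+2G|q|$. An infimum is at most a $G$-average, so
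$$
\|e_m\|^2\le(\|e_{m-1}\|+\delta)^2+v .
$$
Induction gives $\|e_m\|\le m\delta+\sqrt{mv}$. Divide by $m=M$ and use the triangle inequality twice. $\square$

Let $\phi_j$ be a feature map of the band $d^{(j)}$. Then $\phi=\bigoplus_j\phi_j$ is a feature map of $d_\varepsilon$. Expanding the square shows that rule (1) is the procedure above with
$$
u=\bigoplus_j\widehat P_j\phi_j,\qquad\mathcal D=\{0,Q_1,\dots,Q_N\}.
$$

Fix $x$ in the support of $\Pi$, and write $P=P(x)$. Define the nonrandom quantities
$$
k_j=N\,\Pi(\mathsf B(x,h_j)),\qquad m_j=\max\{h_j/r_j,\ (1\vee k_j)^{-1/2}\},\qquad \Sigma(x)=\sum_{j=0}^J\sqrt{r_j}\,m_j .
$$
Since $h_j/r_j=(Nr_j^d)^{-1/(d+2)}$, the $m_j$ are nonincreasing and at most one. Either $r_0=\varepsilon$ or $h_0=r_0$, so
$$
\min(h_0,h_0^2/\varepsilon)\le h_0^2/r_0\le r_0m_0^2.\tag{3}
$$
A binomial count $n'$ with mean $k$ satisfies
$$
\mathbb P(n'=0)\le e^{-k},\qquad\mathbb E(1\vee n')^{-1}\le\min(1,2/k).\tag{4}
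$$

**Proposition A.3 (error of the multiscale estimate).** $\mathbb E\|u-P\phi\|^2\lesssim\Sigma(x)^2$.

**Proof.** The law of $Q$ given $X\in\mathsf B(x,h_j)$ is within $Lh_j$ of $P$ in $\mathcal W_1$. The divergence of band $j$ is at most $D_{s_j}$. By Proposition A.1 and (3), the squared bias in this band is $\lesssim h_j^2/r_j$.

For $j<J$ one has $\|\phi_j\|^2\le2r_{j+1}$. In the last band, $\|\phi_J(q)\|^2\le2|q|$ and $r_J\ge1$. By (4), the variance and the event of an empty window together contribute $\lesssim r_j/(1\vee k_j)$. The total is $\lesssim\sum_jr_jm_j^2$. $\square$

### A.3 Why the observed vectors suffice as particles

The vector $u$ combines different samples at different scales, so it need not represent any probability law. The next result shows that some law on $\mathcal D$ obeys the same error bound. This is what spares rule (1) a search over a $K$-dimensional cone.

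**Proposition A.4 (an accurate law on the sample).** On an extension of the probability space, there is a random law $G$ on $\{0,Q_1,\dots,Q_N\}$ with
$$
\mathbb E\,D_\varepsilon(G,P)\lesssim\Sigma(x)^2,\qquad\mathbb E\,G|q|\lesssim1 .
$$

**Proof.** The construction is post-stratification on unobserved variables.

*Coupling.* Attach $Z_i$ to unit $i$ through a measurable choice of optimal couplings of $P$ and $P(X_i)$ (Villani, 2009, Corollary 5.22). The triples $(X_i,Q_i,Z_i)$ are i.i.d., and $Z_i\sim P$ is independent of $X_i$. Let $\mathbb E_j$ denote expectation for one triple given $X\in\mathsf B(x,h_j)$. With $\Delta=|Q-Z|$,
$$
\mathbb E_j\Delta\le Lh_j\le Lr_jm_j .
$$

*Strata.* For $1\le j\le J$, call $z$ *light* at level $j$ if $P(\mathsf B(z,r_j))<m_{j-1}$. Every point is light at level $0$. Let $\Omega_j$ be the set of points whose largest light level is $j$.

For $j<J$, every $z\in\Omega_j$ has $P(\mathsf B(z,2r_j))\ge m_j$. A maximal subset of $\Omega_j$ with mutual distances above $4r_j$ therefore has at most $1/m_j$ points. Use it to split $\Omega_j$ into at most $1/m_j$ strata $S\subset\mathsf B(z_S,4r_j)$, with $z_S\in\Omega_j$. The set $\Omega_J$ forms a single stratum, with $z_S=0$. Discard strata with $p_S:=P(S)=0$. Note that $\sum_Sp_S|z_S|\le B+4$.

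Assign unit $i$ to a stratum $S$ of level $j$ when $Z_i\in S$ and $X_i\in\mathsf B(x,h_j)$. No unit is assigned twice, and the count $n_S$ is binomial with mean $k_jp_S$. Let $G_S$ be the empirical law of the assigned $Q_i$. If $n_S=0$, let it be the point mass at an element of $\mathcal D$ nearest to $z_S$. Set $G=\sum_Sp_SG_S$.

The nearest element has norm at most $2|z_S|$, so
$$
\mathbb E\,G|q|\le B+L\sum_jh_j+2\sum_Sp_S|z_S|\lesssim1 .
$$

*Decomposition.* For a stratum $S$ of level $j$, put
$$
\mu_S=\mathbb E_j[\phi(Q)\mid Z\in S],\quad b_S=\mathbb E_j[\Delta\mid Z\in S],\quad v_S=\mathbb E_j[\|\phi(Q)-\phi(z_S)\|^2\mid Z\in S].
$$
For $j<J$ one has $v_S\le8r_j+2b_S$. For $j=J$ one has $p_Sv_S\le2B$. Hence $\sum p_Sv_S\lesssim r_j$ within each level. Write $G\phi-P\phi=E_1+E_2+E_3+E_4$, where
$$
\begin{aligned}
E_1&=\sum_j\mathbb E_j[1_{\Omega_j}(Z)\{\phi(Q)-\phi(Z)\}],&
E_2&=\sum_{n_S>0}p_S(G_S\phi-\mu_S),\\
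E_3&=\sum_{n_S=0}p_S\{\phi(z_S)-\mu_S\},&
E_4&=\sum_{n_S=0}p_S\{G_S\phi-\phi(z_S)\}.
\end{aligned}
$$
It remains to show that each term has $L^2$ norm $\lesssim\Sigma(x)$.

*The term $E_1$.* For $j\ge1$, lightness and Proposition A.1 bound the squared norm of the $j$th summand by a multiple of $r_jm_{j-1}^2=2r_{j-1}m_{j-1}^2$. For $j=0$, use Proposition A.1 and (3).

*The term $E_2$.* Given the assignments, its summands are independent and centered. By (4),
$$
\mathbb E\|E_2\|^2\le\sum_Sp_S^2v_S\min\{1,2/(k_jp_S)\}\lesssim\sum_jr_jm_j^2 .
$$

*The term $E_3$.* Since $pe^{-kp/2}\le1/k$, the strata of a level $j<J$ satisfy
$$
\sum_Sp_Se^{-k_jp_S/2}\le\min\{1,1/(m_jk_j)\}\le m_j.\tag{5}
$$
By the Minkowski and Cauchy–Schwarz inequalities, that level contributes at most
$$
\sum_Sp_S\sqrt{v_S}\,e^{-k_jp_S/2}\le\sqrt{8r_j}\,m_j+\sqrt{2Lh_jm_j}\lesssim\sqrt{r_j}\,m_j
$$
to the $L^2$ norm. The top stratum contributes at most $(2Bp_Se^{-k_Jp_S})^{1/2}\lesssim m_J$.

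*The term $E_4$.* Let $T_S\le|z_S|$ be the distance from $z_S$ to $\mathcal D$. Then $\|E_4\|\le\sum_{n_S=0}p_S\sqrt{2T_S}$, and the top stratum has $T_S=0$. Put $C_0=2+2L$. The terms with $T_S\le C_0r_j$ are controlled by (5), as for $E_3$.

For the other terms, let $j\le l\le J$. Under $\mathbb E_l$, the event $|Z-z_S|\le2r_j$ has probability at least $m_j\ge m_l$. The event $\Delta>2Lr_l$ has probability at most $m_l/2$. Therefore
$$
\mathbb P(T_S>C_0r_l)\le e^{-k_lm_l/2}\le8m_l^2 .
$$
The last step uses $k_l\ge m_l^{-2}$ if $k_l\ge1$, and $m_l=1$ otherwise. It follows that
$$
\mathbb E[T_S;\,T_S>C_0r_j]\lesssim\sum_lr_lm_l^2+|z_S|\,m_J^2 .
$$
Jensen's inequality with weights $p_S$ completes the bound. $\square$

### A.4 Risk and transport consistency

**Theorem A.5 (risk of the greedy rule).** Rule (1) satisfies
$$
\mathbb E\int D_\varepsilon(\widehat F(x),P(x))\,d\Pi(x)\lesssim M^{-1}+
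\begin{cases}\rho_N(\varepsilon),&d\ne2,\\ (J+1)^2N^{-1/2},&d=2.\end{cases}
$$

**Proof.** By Propositions A.2 to A.4, the risk at $x$ is $\lesssim\Sigma(x)^2+M^{-1}$. Partitioning the cube into $O(h_j^{-d})$ sets of diameter at most $h_j$ gives
$$
\int k_j^{-1}\,d\Pi\lesssim(Nh_j^d)^{-1}=h_j^2/r_j^2 .
$$
Minkowski's inequality then yields
$$
\|\Sigma\|_{L^2(\Pi)}\lesssim\sum_jh_j/\sqrt{r_j}=N^{-1/(d+2)}\sum_{j=0}^Jr_j^{(2-d)/(2d+4)} .
$$
For $d=1$ this geometric sum is dominated by its last term, and for $d\ge3$ by its first. For $d=2$ its terms are equal. $\square$

**Corollary A.6 (transport consistency with unbounded outcomes).** Fix $K,w,\varepsilon$ and a law in $\mathcal P$, and let $M\to\infty$ with $n$. Let $\delta_n$ be the bound of Theorem 1 for rule (1). Shrink every particle of norm above $R=\delta_n^{-1/2}$ radially to norm $R$. The resulting laws $\widetilde F_a$ satisfy
$$
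\mathbb E\int\mathcal W_1(\widetilde F_a(x),P_a(x))\,dP_X(x)\to0 .
$$

**Proof.** Abbreviate $F=\widehat F_a(x)$, $P=P_a(x)$, and $D=D_\varepsilon(F,P)$. For $1\le s\le R/2$, put
$$
\Psi(q)=(d_s-d_R)(q,0)=\int_s^R\{1-v(|q|^2+v^2)^{-1/2}\}\,dv .
$$
Then $\Psi(q)\gtrsim\min(|q|,R)$ for $|q|\ge s$. Identity (2) and Cauchy–Schwarz give $|(F-P)\Psi|\le\sqrt{RD}$.

Let $f$ be 1-Lipschitz with $f(0)=0$. Let $\zeta$ be the radial cutoff that falls linearly from one at radius $s$ to zero at radius $2s$. Then
$$
|(\widetilde F-P)f|\le|(F-P)(f\zeta)|+C\sqrt{RD}+C\,Pd_s(\cdot,0).
$$
Convolving the 3-Lipschitz function $f\zeta$ with a Gaussian of width $\eta$ changes it uniformly by $O_K(\eta)$. By (2), $D$ is a squared $L^2$ distance between characteristic functions, and its weight dominates a multiple of any fixed Gaussian. Hence $|(F-P)(f\zeta)|\le O_K(\eta)+C_{K,\eta,s}\sqrt D$, uniformly in $f$.

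Take the supremum over $f$ and integrate. Let $n\to\infty$, then $\eta\to0$, then $s\to\infty$. The last term vanishes by dominated convergence. $\square$

## Appendix B. The Critical Case of Two Covariates

### B.1 Projections and thresholding

Let $g$ be a standard Gaussian vector for the weighted inner product. The projection formula for energy distance (Baringhaus and Franz, 2004) says that
$$
\phi(q)(g,t)=(2\pi)^{1/4}\big(1\{\langle g,q\rangle\le t\}-1\{0\le t\}\big)\tag{6}
$$
is a feature map of $d_0$, with squared norm $\mathbb E_g\int(\cdot)^2dt$. Let $\nu_x$ be the law of $\langle g,Q\rangle$ given $X=x$, and let $F(x,t)$ be its distribution function. An optimal coupling and Minkowski's inequality give, for each $1\le p<\infty$,
$$
\big(\mathbb E_g\|F(x,\cdot)-F(x',\cdot)\|_1^p\big)^{1/p}\le C_pL\|x-x'\|_2.\tag{7}
$$

First consider fixed points $x_1,\dots,x_N\in[0,1]^2$ with independent outcomes $Q_i\sim P(x_i)$. Put $\tau=N^{-1/2}$. For a dyadic square $S$, let $h_S$ be its side, $S^+$ its parent, and $p_S$ the fraction of design points in it. The *tree* consists of the occupied squares down to the first side length at most $\tau$. Sums over $S$ run over its non-root squares.

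Let $\widehat F_S$ be the empirical distribution function of the $\langle g,Q_i\rangle$ with $x_i\in S$. Put
$$
\widehat G_S=\widehat F_S-\widehat F_{S^+},\qquad\sigma_S=(Np_S)^{-1/2},\qquad r_S=h_S/\sigma_S .
$$
Write $F_S$ and $G_S$ for the expectations given $g$. Let $\mu_-(t)$ and $\mu_+(t)$ be the smallest medians of $|\widehat G_S|$ on $[t-r_S,t]$ and $[t,t+r_S]$, under Lebesgue measure. Define
$$
\lambda=2\sigma_S+\mu_-+\mu_+,\qquad\widetilde G_S=\operatorname{sign}(\widehat G_S)\,(|\widehat G_S|-\lambda)_+ .
$$
The purpose of the two medians is that noise must stand out on both sides of $t$ in order to survive.

**Proposition B.1 (error on one square).** Put $\Lambda_S=1+\|G_S\|_1/h_S$ and $\psi(v)=\min(v,4/v)$. There is a mixture $\nu_S$ of the laws $\nu_{x_i}$ with $x_i\in S^+$, whose weights do not depend on $g$, such that, given $g$,
$$
\mathbb E\|\widetilde G_S-G_S\|_2^2\lesssim\Lambda_S^2\int\min(G_S^2,\sigma_S^2)\,dt
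+\sigma_S^2r_S\iint\psi\Big(\frac{|v-v'|}{r_S}\Big)\,d\nu_S\,d\nu_S.\tag{8}
$$

**Proof.** Drop the index $S$. Then $\widehat G(t)=\sum_ia_i1\{\langle g,Q_i\rangle\le t\}$ with $\sum a_i^2\le\sigma^2$. If all $a_i$ vanish there is nothing to prove. Otherwise give $\nu$ weights proportional to $a_i^2$, and put $\xi=\widehat G-G$.

When $|\xi|\le\lambda$, the estimate lies between $0$ and $G$ and within $2\lambda$ of $G$. Soft thresholding is 1-Lipschitz, so in general
$$
|\widetilde G-G|\le\min(|G|,2\lambda)+(|\xi|-\lambda)_+ .
$$
A median of a nonnegative function is at most twice its mean. Each window mean of $|G|$ is at most $\Lambda\sigma$, and $\mathbb E\xi^2\le\sigma^2$. Thus $\mathbb E\lambda^2\lesssim\Lambda^2\sigma^2$, and
$$
\mathbb E\min(G^2,4\lambda^2)\lesssim\Lambda^2\min(G^2,\sigma^2).
$$

Let $\theta(t)$ be the smallest level that $|G|$ exceeds on a subset of $[t-r,t+r]$ of length at most $r/4$. Markov's inequality gives $\theta\le4\Lambda\sigma$. Fubini's theorem gives $|\{\theta>\sigma\}|\le8|\{|G|>\sigma\}|$. Hence $\int(\theta-\sigma)_+^2\,dt$ is also bounded by a multiple of the first term of (8).

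Each window contains a set of length $r/4$ on which $|\xi|\le\mu_\pm(t)+\theta(t)$. Let $O_\pm(t)$ be the window mean of $|\xi(t)-\xi(\cdot)|$. Then $|\xi|\le\mu_\pm+\theta+4O_\pm$ for both signs, so
$$
(|\xi|-\lambda)_+\le(\theta-\sigma)_++\{4\min(O_-,O_+)-\sigma\}_+\le(\theta-\sigma)_++16\,O_-O_+/\sigma .
$$

The last term is handled by the classical bound for products of adjacent increments (Billingsley, 1968). Centered indicators $U,U'$ of disjoint events with probabilities $p,p'$ satisfy $\mathbb EU^2U'^2\le3pp'$ and $\mathbb EUU'=-pp'$. Expanding the sums gives, for $s<t<s'$,
$$
\mathbb E\big[\{\xi(t)-\xi(s)\}^2\{\xi(s')-\xi(t)\}^2\big]\le3\sigma^4\,\nu(s,t]\,\nu(t,s'] .
$$
By Jensen's inequality, $\mathbb E\,O_-^2O_+^2\le3\sigma^4\,\nu(t-r,t]\,\nu(t,t+r]$. Finally,
$$
\int\nu(t-r,t]\,\nu(t,t+r]\,dt\le\iint|v-v'|\,1\{|v-v'|\le2r\}\,d\nu\,d\nu\le r\iint\psi\Big(\frac{|v-v'|}r\Big)\,d\nu\,d\nu.\quad\square
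$$

### B.2 Summation over the tree

The next proof uses the following result of Cohen et al. (1999, Theorem 8.1). For a smooth function $f$ on a square, the number of nonconstant $L^2$-normalized Haar coefficients of absolute value above $u$ is at most $Cu^{-1}\int|\nabla f|$. The constant is absolute, because the statement is scale invariant in two dimensions.

**Proposition B.2 (no logarithm for any design).** $\mathbb E_g\sum_Sp_S\,\mathbb E\|\widetilde G_S-G_S\|_2^2\lesssim\tau$.

**Proof.** For $j\ge0$, let $f_j$ equal $p_T/h_T^2$ on each dyadic square $T$ of side $2^{-j}$. Under Lebesgue measure, this is a nonnegative martingale of mean one. Doob's weak inequality shows that $f^*=\sup_jf_j$ satisfies $\int(f^*)^{3/4}\le4$. Note also that $p_S\sigma_S^2=\tau^2$.

*Step 1: the second terms of (8).* For $x\in S$, replacing $\nu_S$ by $\nu_x$ changes $r_S\iint\psi$ by at most $2\mathcal W_1(\nu_S,\nu_x)$. By (7), the $g$-average of this error is $\lesssim h_S$. These errors total $\lesssim\tau^2\sum_Sh_S\lesssim\tau$.

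Now average over $x\in S$, and use $\tau^2r_S/h_S^2\le\tau\sqrt{f^*(x)}$. What remains is at most
$$
\tau\int\sqrt{f^*(x)}\iint\sum_{S\ni x}\psi\Big(\frac{|v-v'|}{r_S}\Big)\,d\nu_x\,d\nu_x\,dx .
$$
The radius $r_S$ at least halves from parent to child. The inner sum is therefore at most $8$, and the display is $\lesssim\tau$.

*Step 2: regularity of the projections.* It remains to bound $\mathbb E_g\mathcal O$, where
$$
\mathcal O=\sum_S\Lambda_S^2\int\min(p_SG_S^2,\tau^2)\,dt .
$$
This finite sum is continuous in the laws $P(x_i)$ for $\mathcal W_1$. Extend $P(\cdot)$ to the plane by projection onto the square, and mollify it in $x$. This preserves $L$. By Fatou's lemma, one may therefore assume that $F(\cdot,t)$ is smooth.

Put $\ell(x)=\int|\nabla_xF(x,t)|\,dt$. By (7) and Fatou's lemma, every moment of $\ell(x)$ in $g$ is bounded uniformly in $x$. For dyadic squares $R$, let
$$
\Gamma_R=1+\Big(h_R^{-2}\int_R\ell^4\Big)^{1/4},\qquad\Gamma(x)=\sup_{R\ni x}\Gamma_R .
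$$
Then $\ell\le\Gamma$ almost everywhere, and Doob's inequality gives $\mathbb E_g\int\Gamma^{18}\lesssim1$. Apply Morrey's inequality on $R$ to $x\mapsto\int v(t)F(x,t)\,dt$, for compactly supported $v$ with $|v|\le1$. This yields
$$
\sup_{x,x'\in R}\|F(x,\cdot)-F(x',\cdot)\|_1\lesssim h_R\Gamma_R.\tag{9}
$$
In particular, $\Lambda_S\lesssim\Gamma_{S^+}$.

Let $\bar F_T$ be the Lebesgue average of $F$ over $T$, and put $e_T=h_T|\bar F_T-\bar F_{T^+}|$. This is at most the sum of the absolute values of the three Haar coefficients of $T^+$. For every family $\mathcal A$ of non-root dyadic squares and every $u>0$,
$$
\sum_{T\in\mathcal A}|\{t:e_T(t)>u\}|\lesssim u^{-1}\int_{\bigcup\mathcal A}\Gamma.\tag{10}
$$
To see this, apply the cited theorem inside each maximal square of $\mathcal A$ and integrate over $t$. The maximal squares themselves are covered by (9) and Markov's inequality.

*Step 3: from Lebesgue averages to design averages.* Put $\Theta_S=\sqrt{p_S}\,|F_S-\bar F_{S^+}|$. A mean minimizes squared deviation, so $\sum p_SG_S^2\le\sum\Theta_S^2$ over each set of at most four siblings. Hence
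$$
\mathcal O\lesssim\sum_S\Gamma_{S^+}^2\int\min(\Theta_S^2,\tau^2)\,dt .
$$
Telescoping along the dyadic squares that contain each design point gives $\Theta_S\le\sum_{i\ge0}\Theta_{S,i}$, where
$$
\Theta_{S,i}=\sum_{T\subset S,\ h_T=2^{-i}h_S}\kappa_{T,i}\,e_T,\qquad\kappa_{T,i}=\frac{p_T}{h_T\sqrt{p_S}} .
$$
If $h_S=2^{-j}$, then $\kappa_{T,i}=2^{-i}f_{j+i}/\sqrt{f_j}$ on $T$. Let $\kappa_i^*(x)=\sup_{T\ni x}\kappa_{T,i}$. Since $f_{j+i}\le4^if_j$, one has $\kappa_i^*\le\sqrt{f^*}$. On the set $\{f_j>0\}$,
$$
\frac{f_{j+i}}{\sqrt{f_j}}\le2\sqrt{f_j}+2\frac{(\sqrt{f_{j+i}}-\sqrt{f_j})^2}{\sqrt{f_j}},
\qquad
\int\frac{(\sqrt{f_{j+i}}-\sqrt{f_j})^2}{\sqrt{f_j}}=2\int\big(\sqrt{f_j}-\sqrt{f_{j+i}}\big).
$$
The last integrals telescope in $j$, with sum at most $2i$. Therefore $\int\kappa_i^*\lesssim(i+1)2^{-i}$.

*Step 4: summation.* Let $\mathcal O_i=\sum_S\Gamma_{S^+}^2\int\min(\Theta_{S,i}^2,\tau^2)\,dt$. For any $4^i$ nonnegative numbers $z_T$,
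$$
\min\Big\{\Big(\sum_Tz_T\Big)^2,\tau^2\Big\}\le3\sum_T\min(4^iz_T^2,\tau z_T,\tau^2)\le6\sum_T\int_0^\tau\min(4^iu,\tau)\,1\{z_T>u\}\,du .
$$
The first inequality follows by splitting the numbers at $4^{-i}\tau$ and at $\tau$.

Group the squares $T$ by the dyadic sizes of $\kappa_{T,i}$ and $\Gamma_{S^+}$, where $S$ is the ancestor $i$ generations above $T$. Apply (10) to each group and sum the two geometric series. This gives
$$
\sum_T\Gamma_{S^+}^2\,|\{t:\kappa_{T,i}e_T(t)>u\}|\lesssim u^{-1}\int\kappa_i^*\Gamma^3 .
$$
Integrating over $u$ and applying Hölder's inequality,
$$
\mathcal O_i\lesssim(i+1)\,\tau\Big(\int\kappa_i^*\Big)^{1/2}\Big(\int\sqrt{f^*}\,\Gamma^6\Big)^{1/2}
\lesssim(i+1)^{3/2}\,2^{-i/2}\,\tau\,\|\Gamma\|_{18}^3 .
$$
The function $\min(\cdot,\tau)$ is subadditive, so Minkowski's inequality gives $\sqrt{\mathcal O}\lesssim\sum_i\sqrt{\mathcal O_i}$. Hence $\mathbb E_g\mathcal O\lesssim\tau$. $\square$

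### B.3 Prediction at a new covariate

**Theorem B.3 (exact rate for $d=2$).** There is an $M$-particle estimator such that, for all $\varepsilon\ge0$,
$$
\mathbb E\int D_\varepsilon(\widehat F(x),P(x))\,d\Pi(x)\lesssim N^{-1/2}+M^{-1}.
$$

**Proof.** For a fixed design, subtract from the $\widetilde G_S$ their $p_S$-weighted mean within each set of siblings. Estimate $F(x_i,\cdot)$ by the root empirical distribution function plus these centered increments along the path to $x_i$.

Centering is an orthogonal projection, and different levels are orthogonal under the empirical design measure. The mean squared error over design points, averaged over $g$, therefore has three parts:

- The root contributes $\lesssim1/N$, by the moment bound.
- The increments contribute $\lesssim\tau$, by Proposition B.2.
- Variation within leaves contributes $\lesssim\tau$. This follows from (7), since differences of distribution functions satisfy $\|\cdot\|_2^2\le\|\cdot\|_1$.

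For the random design, discard one observation if $N$ is even. Adding a query point $X_0\sim\Pi$ gives $2N'$ i.i.d. covariates, with $N'\asymp N$. Pair them by a shortest perfect matching, breaking ties uniformly. Its length is $O(\sqrt{N'})$, as one sees by sweeping through $\lceil\sqrt{N'}\rceil$ horizontal strips. Keep the partner of $X_0$ and one random member of every other pair. Apply the fixed-design estimator to the kept units, and report its value at the partner of $X_0$.

Compare this with the symmetric experiment in which one random member of every pair is dropped. The procedure above is that experiment conditioned on dropping index $0$, an event of probability $1/2$ independent of the data. By exchangeability, its expected error equals the expected average error over the $N'$ dropped points. By (7), this is at most twice the fixed-design error plus a multiple of the average pair length. It is therefore $\lesssim N^{-1/2}$.

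Average the estimate over the auxiliary randomness. This gives $u(x)$ with $\mathbb E\int\|u(x)-P(x)\phi\|^2d\Pi\lesssim N^{-1/2}$ for the feature map (6). Apply Proposition A.2 with $s=0$, with $\mathcal D$ a countable dense subset of $\mathcal Q_K$, and with $G=P(x)$. Finally, $D_\varepsilon\le D_0$. $\square$

## Appendix C. Lower Bounds

In all three constructions, $X$ is uniform, treatment is an independent fair coin, and the two arms have the same conditional law. The vector $\mathbf 1=(1,\dots,1)$ lies in $\mathcal Q_K$ and has norm one.

**Proposition C.1 (cost of the sample size).** Every estimator satisfies $\sup_{\mathcal P}\mathcal R_\varepsilon\gtrsim\rho_n(\varepsilon)$.

**Proof.** Let $r=1$ if $d\le2$, and $r=\max(\varepsilon,n^{-1/d})$ otherwise. Put $z=\min(B,1)\,r\mathbf 1$. Divide the cube into cubes $S$ of side $h=1/\lceil(n/r^2)^{1/(d+2)}\rceil\le r$. For signs $\omega_S$ and a small constant $0<\eta\le\min(L,1/2)$, define on $S$
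$$
P_\omega(x)=\{1-\vartheta_\omega(x)\}\delta_0+\vartheta_\omega(x)\delta_z,\qquad
\vartheta_\omega(x)=\tfrac12+\eta\,\omega_S\operatorname{dist}(x,\partial S)/r .
$$
These laws belong to $\mathcal P$, and $\vartheta_\omega\in[1/4,3/4]$.

Two sample laws that differ in one sign have Kullback–Leibler divergence $O(\eta^2nh^{d+2}/r^2)=O(\eta^2)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that, for some $\omega$, any procedure misses a fixed fraction of the signs in expectation. Hence every estimator of $\vartheta_\omega$ has worst-case integrated squared error $\gtrsim h^2/r^2$.

Project $\widehat F_a(x)\phi$ orthogonally onto the line spanned by $\phi(z)$, and write the result as $\widehat\vartheta(x)\phi(z)$. Then
$$
D_\varepsilon(\widehat F_a(x),P_\omega(x))\ge2d_\varepsilon(0,z)\{\widehat\vartheta(x)-\vartheta_\omega(x)\}^2 .
$$
Since $\varepsilon\le r$, one has $d_\varepsilon(0,z)\gtrsim r$. The worst-case risk is thus $\gtrsim h^2/r\asymp\rho_n(\varepsilon)$. $\square$

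**Proposition C.2 (cost of the particle count).** Let $R=2BM$ and $P=(1-\frac1{2M})\delta_0+\frac1{2M}\delta_{R\mathbf 1}$, so that $P|q|=B$. Every law $F$ with $M$ equally weighted particles satisfies $D_\varepsilon(F,P)\gtrsim M^{-1}$.

**Proof.** Put $U_t(q)=1-e^{-t|q|^2}$ and $\beta(t)=M(F-P)U_t$. Let $t\in[R^{-2},2R^{-2}]$ and $u=U_t(R\mathbf 1)\ge1-e^{-1}$. Use the identity $U_t^2=2U_t-U_{2t}$ in the inequality $\sum_mU_t(p_m)^2\le\{\sum_mU_t(p_m)\}^2$. This gives
$$
u^2/2+2\beta(t)-\beta(2t)\le\{u/2+\beta(t)\}^2,
$$
which forces $\max(|\beta(t)|,|\beta(2t)|)\ge1/50$.

The maximum mean discrepancy between $F$ and $P$ for the kernel $e^{-t|q-q'|^2}$ is at least $|\beta(t)|/M$. By (2),
$$
D_\varepsilon(F,P)\gtrsim M^{-2}\int_{R^{-2}}^{4R^{-2}}\beta(t)^2e^{-\varepsilon^2t}\,t^{-3/2}\,dt\gtrsim R/M^2\gtrsim M^{-1}.\quad\square
$$

**Proposition C.3 (local averaging is slower).** Suppose $\widehat F_a(x)=\sum_iW_i(x)\delta_{Q_i}$, with probability weights that depend only on $x$, $a$, the covariates, and the treatments. Then $\sup_{\mathcal P}\mathcal R_0(\widehat F)\gtrsim n^{-1/(d+1)}$.

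**Proof.** Put $\eta=\min(L,B/2)$ and $h=n^{-1/(d+1)}$. For $l=1,\dots,d$, consider
$$
P^{(l)}(x)=\tfrac12\delta_{\eta x_l\mathbf 1}+\tfrac12\delta_{2\eta\mathbf 1} .
$$
On the line spanned by $\mathbf 1$, the divergence $D_0$ is twice the squared $L^2$ distance between distribution functions. Condition on the covariates and treatments.

Suppose first that, for some $l$, the units with $|X_{il}-x_l|>h$ carry weight above $1/(2d)$. Under $P^{(l)}$, the bias is then at least $1/(8d)$ in absolute value on an interval of length $\eta h$ next to $\eta x_l$. The risk at $x$ is $\gtrsim h$.

Otherwise, half of the weight lies on units with $\|X_i-x\|_\infty\le h$. With probability at least $1/2$, there are at most $2n(2h)^d$ such units. On that event, the variance at each point of $(\eta,2\eta)$ is $\frac14\sum_iW_i^2\gtrsim(nh^d)^{-1}=h$.

The $d$ risks therefore have sum $\gtrsim h$. $\square$

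This class of estimators includes kernel and nearest-neighbor averages. It also includes the minimizer of the empirical energy score over a fixed partition when the cell laws are unrestricted. No choice of cell size allows that estimator to reach the rate of Theorem 1 at $\varepsilon=0$.
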